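# Joint MMSE Design of Multiple Relaying Matrices and the Equalizer: Nearly Tight Approximation Factors at Bounded SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study mean square error (MSE) minimization over both the relaying matrices and the equalizer of a non-regenerative multi-relay system with $d$ streams. Zhao and Champagne solved this problem when the equalizer is prescribed up to a scalar. We remove that restriction and compare against the global optimum. A randomized algorithm comes within a factor $d+8$ of the minimum MSE under a weighted sum power constraint with positive weights, and within $d+O(\log d)$ under per-relay constraints. For fixed $d$, it runs in polynomial time for any numbers of relays and antennas, provided that the peak destination signal-to-noise ratio (SNR), or its product with the normalized minimum MSE, is bounded. Conversely, for each $d\ge2$, every factor below $d$ is NP-hard, even at bounded SNR. For one stream, with no restriction on the SNR, we determine the approximation thresholds exactly: they are about $1.243$ under the sum constraint and $4/\pi$ under per-relay constraints. A five-relay example disproves the conjecture that descent on the equalizer always finds a global optimum.

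**Index Terms**—Approximation algorithm, MIMO, MMSE, non-regenerative relay, NP-hardness.

## I. INTRODUCTION

Non-regenerative multiple-input multiple-output (MIMO) relays apply linear maps to their received signals and forward the results. With one relay, the minimum MSE (MMSE) design diagonalizes the two hops [1], [2]. With several relays, the overall relaying matrix is block-diagonal and this approach fails. Explicit designs are known when power is constrained at the destination [3], but constraints on the transmit power are more difficult.

The closest work is that of Zhao and Champagne [4]. Their main result [4, Theorem 7] gives the optimal relaying matrices in closed form under a weighted sum power constraint, when the equalizer ranges over the multiples of one given matrix. Their Theorem 8 treats per-relay constraints. For an unrestricted equalizer, they use descent methods and conjecture that the outcome is globally optimal. Gradient methods were also studied in [5], [6]. In the closely related sensor network model, block coordinate descent has stationary limit points [7], and semidefinite relaxation has been applied to a scalar source [8]. We know of no earlier approximation guarantee for the multi-stream joint design with a factor depending only on the number of streams.

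In this paper, the optimization extends over all equalizers. With $d$ streams, Theorem 5 attains the factor $d+8$ under the weighted sum constraint and $d+O(\log d)$ under per-relay constraints. The running time is polynomial when $d$ and a parameter $\chi$, which never exceeds the peak destination SNR, are bounded. Theorem 7 shows that, for $d\ge2$, every factor below $d$ is NP-hard in the same regime. Theorem 8 gives the exact thresholds for $d=1$ at arbitrary SNR.

These results have two consequences for system design. Firstly, in the above regime, the worst-case price of efficient computation is essentially the number of streams, and it does not grow with the numbers of relays or antennas. Secondly, local optimization can fail even for one stream and two destination antennas.

Several ideas come from other fields. Gaussian rounding with the constant $\pi/4$ is standard in complex quadratic optimization [9]. Our subspace search is an energy-increment argument in the spirit of [10]. The multi-stream reduction follows ideas used for noisy linear systems and halfspaces [11], [12]. The single-stream reduction uses the construction of [13], [14], which was extended to other concave objectives in [15]. The main new ingredients are a convex program that controls the forwarded relay noise, and a relay network that forces the matching loss.

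Section II formulates the problem. Section III develops the algorithm and Section IV proves the lower bound. Section V treats one stream, Section VI discusses complexity, and Section VII concludes.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^HB)$, $A^\dagger$ for the pseudo-inverse, and $\Pi_U$ for the orthogonal projector onto $U$. Gaussian variables are circular complex.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We use the model of [4]. The source vector $s\in\mathbb C^d$ reaches the $k$th of $M$ relays through $H_k\in\mathbb C^{N_R\times d}$. The relay applies $F_k\in\mathbb C^{N_R\times N_R}$ and transmits through $G_k\in\mathbb C^{N_D\times N_R}$. The equalizer $Q\in\mathbb C^{d\times N_D}$ produces

$$\hat s=Q\Big(\sum_kG_kF_k(H_ks+n_k)+n\Big).$$

The vectors $s,n_k,n$ are independent, with zero means and positive definite covariances $R_s,R_k,R_n$. Relay $k$ uses the power $p_k=\operatorname{tr}(F_k(H_kR_sH_k^H+R_k)F_k^H)$. We impose either the *weighted sum constraint* $\sum_kw_kp_k\le P_r$ or the *per-relay constraints* $p_k\le P_k$. All weights and budgets are positive.

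### B. Problem Formulation

Let $\mathrm{MSE}^\star$ be the minimum of $\mathrm E\|\hat s-s\|^2$ over all $Q$ and all feasible $F_1,\dots,F_M$.

Put $\tilde H_k=R_k^{-1/2}H_kR_s^{1/2}$. Let $u_j$, $j=(k,l)$, $1\le l\le N_R$, be an orthonormal eigenbasis of $\tilde H_k\tilde H_k^H$. With $\pi_k=P_r/w_k$ or $\pi_k=P_k$, according to the constraint, define

$$h_j=\tilde H_k^Hu_j,\quad \beta_j^2=\frac{\pi_k}{1+\|h_j\|^2},\quad C_j=\beta_jR_n^{-1/2}G_k,\quad f_j=\beta_j^{-1}F_kR_k^{1/2}u_j.$$

Rename $QR_n^{1/2}$ as $Q$, and set $W=R_s^{1/2}$ and $T(f)=\sum_jC_jf_jh_j^H$. The objective and the constraints become

$$\mathrm{MSE}(Q,f)=\|W-QT(f)\|^2+\sum_j\|QC_jf_j\|^2+\|Q\|^2,\tag{1}$$

$$\sum_{j\in\mathcal G}\|f_j\|^2\le1\quad\text{for every group }\mathcal G.\tag{2}$$

There is a single group under the sum constraint, and one group per relay otherwise. Define

$$\rho=\max_{f\text{ feasible}}\|T(f)\|^2,\qquad \chi=\rho\,\min\Big\{1,\frac{\mathrm{MSE}^\star}{\lambda_{\min}(R_s)}\Big\}.\tag{3}$$

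The *peak SNR* $\rho$ is the largest signal power that can reach the destination, measured after whitening the destination noise.

Algorithms are stated in real arithmetic, with Gaussian sampling, eigendecompositions and convex programs solved to a prescribed accuracy. The hardness results use rational data.

## III. JOINT DESIGN FOR MULTIPLE STREAMS

Scaling $W$ and $Q$ by a common factor preserves approximation ratios. It also preserves $\chi$, since $\lambda_{\min}(R_s)=\sigma_{\min}(W)^2$. By (1),

$$\|W\|^2/(1+\rho)\le\mathrm{MSE}^\star\le\|W\|^2,\qquad \sqrt\rho\le\textstyle\sum_j\|C_j\|\|h_j\|.$$

We can therefore try polynomially many scalings and keep the best outcome. Hence assume $1/2\le\mathrm{MSE}^\star\le1$. Set

$$(a,\theta)=\begin{cases}(2,\,1)&\text{sum constraint},\\ (8\ln(14d),\,1-\frac1{2d})&\text{per-relay constraints},\end{cases}$$

$$m=d+a,\quad c_0=\frac{d+2a+3}{\theta^2},\quad K=16(c_0+1)^2,\quad r=\frac K{\max\{1,\sigma_{\min}(W)\}}.$$

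Let $\chi_0\ge\max\{1,\chi\}$ be given. The symbol $\kappa$ denotes a fixed polynomial in $d$ and $\chi_0$, which may change between occurrences. In particular, $r^2\rho\le2K^2\chi\le\kappa$.

### A. A Lipschitz Surrogate

Let $\psi(y)=\max_{0\le t\le r}(2ty-t^2)$. This convex function equals $y^2$ on $[0,r]$ and lies between $ry$ and $y^2$ for $y>r$. Define $J(Q,f)$ by replacing the first term of (1) with $\psi(\|W-QT(f)\|)$, and let $J(Q)=\min_fJ(Q,f)$. Define also

$$\sigma_b(Q,\Lambda)=\max_f\sum_j\Big(2\operatorname{Re}(\Lambda h_j)^HQC_jf_j-\|QC_jf_j\|^2\Big),$$

where the right side of (2) is replaced by $b$. Write $\sigma=\sigma_1$. The minimax theorem gives

$$J(Q)=\|Q\|^2+\max_{\|\Lambda\|\le r}\big[2\operatorname{Re}\langle\Lambda,W\rangle-\|\Lambda\|^2-\sigma(Q,\Lambda)\big].\tag{4}$$

**Proposition 1:**

1. For $\|\Lambda\|\le r$ and $b\le2$, the function $\sigma_b(\cdot,\Lambda)$ is $\kappa$-Lipschitz.
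2. The function $\sigma(Q,\cdot)$ is $2\sqrt\rho\|Q\|$-Lipschitz and vanishes at $0$.
3. If $J(Q,f)\le c_0+1$, then $f$ with its MMSE equalizer has MSE at most $J(Q,f)+1/4$.

*Proof:* 1) Let $f$ attain $\sigma_b(Q,\Lambda)$, and put $x_j=QC_jf_j$ and $y_j=DC_jf_j$. At $Q+D$, use $s_jf_j$ with $s_j=\|x_j\|/(\|x_j\|+\|y_j\|)$, where $0/0=0$. The vector $s_j(x_j+y_j)$ has norm at most $\|x_j\|$ and lies within $2\|y_j\|$ of $x_j$. The value thus falls by at most $4\sum_j\|\Lambda h_j\|\|y_j\|$.

For rows $\Lambda_p$ and $D_q$, rotating the phases of the $f_j$ in (3) gives

$$\sum_j|\Lambda_ph_j||D_qC_jf_j|\le\sqrt{2\rho}\,\|\Lambda_p\|\|D_q\|.$$

Summing over $p,q$ bounds the loss by $4dr\sqrt{2\rho}\,\|D\|$.

2) The objective depends on $\Lambda$ only through $2\operatorname{Re}\langle\Lambda,QT(f)\rangle$.

3) Put $D=W-QT(f)$. If $\|D\|\le r$, then $J(Q,f)$ is the MSE. Otherwise $r^2<r\|D\|\le c_0+1$. This forces $r=K/\sigma_{\min}(W)$, so $\|DW^{-1}\|\le u:=(c_0+1)/K$. The equalizer $(I-DW^{-1})^{-1}Q$ makes the first term of (1) zero. It multiplies the other terms by at most $(1-u)^{-2}\le1+4u$, and $4u(c_0+1)=1/4$. ∎

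### B. A Convex Program

Fix a subspace $U\subseteq\mathbb C^{N_D}$ and a matrix $P=P\Pi_U$ with $\|P\|\le1$. Consider the random equalizer

$$Q=\sqrt a\,(P+\Delta)+\Gamma Z^{1/2},\qquad Z=\mathrm E\,\Delta^H\Delta.\tag{5}$$

Here $\Delta$ is a centered Gaussian matrix, and $\Gamma$ is an independent $d\times N_D$ matrix with independent standard Gaussian entries. The last term treats all output directions equally, which is what controls the relay noise. The second moments of $Q$ are affine in the covariance of $\operatorname{vec}\Delta$, and

$$\mathrm E\,Q^HQ=aP^HP+mZ,\qquad \mathrm E\,QAQ^H\succeq\operatorname{tr}(AZ)I\quad(A\succeq0).\tag{6}$$

The program $\mathcal P(P,U)$ has as variables the covariance of $\operatorname{vec}\Delta$ and one positive semidefinite matrix for each $j$. The leading block of that matrix must equal $\mathrm E[\operatorname{vec}Q(\operatorname{vec}Q)^H]$. We read it as the second-moment matrix of $(\operatorname{vec}Q,\bar v_j)$, where $v_j\in\mathbb C^{N_R}$ is an auxiliary random vector. Thus

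$$x_j=\mathrm E\,QC_jv_j,\qquad \Omega_j=\mathrm E\,v_jv_j^H,\qquad X=\sum_jx_jh_j^H$$

are linear in the variables. Put

$$\nu_j=(m+1)\|x_j\|^2+a\operatorname{tr}(PC_j\Omega_jC_j^HP^H),\qquad \nu=\sum_j\nu_j.$$

The program, which is convex, is

$$\begin{aligned}\text{minimize}\quad&V=\psi(\|W-X\|)+\nu+\mathrm E\|Q\|^2\\ \text{subject to}\quad&Z\Pi_U=0,\quad\operatorname{tr}Z\le1,\quad\sum_{j\in\mathcal G}\operatorname{tr}\Omega_j\le2/a\ \text{ for all }\mathcal G.\end{aligned}$$

**Proposition 2:** If $D\Pi_U=0$ and $\|D\|\le1$, the optimal value of $\mathcal P(P,U)$ is at most $(d+2a+3)J(P+D)$.

*Proof:* Take $\Delta=gD$, with $g$ a standard Gaussian scalar, and let $f$ attain $J(P+D)$. Fix $j$ and put

$$p=PC_jf_j,\qquad e=DC_jf_j,\qquad x=p+e,\qquad z=\Gamma Z^{1/2}C_jf_j.$$

Then $QC_jf_j=\sqrt a(p+ge)+z$, and $z$ has covariance $\|e\|^2I$. If $x=0$, take $v_j=0$. Otherwise take $v_j=\zeta f_j$, where

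$$\zeta=\frac{\frac{\sqrt a}2\|x\|^2(1+\bar g)+z^Hx}{\omega},\qquad \omega=\frac a2\|x\|^2+\|e\|^2.$$

Direct calculation gives $x_j=x$ and $\mathrm E|\zeta|^2=\|x\|^2/\omega\le2/a$, so the point is feasible. By Cauchy–Schwarz, $\|p\|^2\le(\|x\|+\|e\|)^2\le(1+2/a)\omega$. Hence

$$\nu_j\le(m+1)\|x\|^2+(a+2)\|x\|^2=(d+2a+3)\|x\|^2.$$

Finally, $X=(P+D)T(f)$ and $\mathrm E\|Q\|^2\le m(\|P\|^2+\|D\|^2)=m\|P+D\|^2$. ∎

### C. Rounding

Fix a feasible point and write $Q=Q_0+\sum_{i\ge1}g_iQ_i$, with independent standard Gaussians $g_i$. Let $\mathcal L$ be the finite-dimensional space of random vectors $f=f^{(0)}+\sum_i\bar g_if^{(i)}$.

Let $Y=Y_0+\sum_ig_iY_i$ and $f\in\mathcal L$. The variables $1$, $g_i$, $\bar g_i$ and $g_i\bar g_l-1_{\{i=l\}}$ are orthonormal. Therefore $\mathrm E\|Yf\|^2=\|\mathrm EYf\|^2+\sum_{(i,l)\ne(0,0)}\|Y_if^{(l)}\|^2$, and

$$\mathrm E\|Yf\|^2\le N(f):=\|\mathrm EYf\|^2+\operatorname{tr}\big(\mathrm E[Y^HY]\,\mathrm E[ff^H]\big).\tag{7}$$

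**Proposition 3:** With $Y=QC_j$, some $f\in\mathcal L$ satisfies $\mathrm EYf=x_j$, $\mathrm E\|f\|^2\le\operatorname{tr}\Omega_j$ and $N(f)\le\nu_j$.

*Proof:* For $\lambda>0$, put

$$A=\lambda I+aC_j^HP^HPC_j,\quad S=C_j^HZC_j,\quad B=\mathrm E\,YA^{-1}Y^H,\quad \tau=\operatorname{tr}(A^{-1}S).$$

Cauchy–Schwarz gives $|c^Hx_j|^2\le(c^HBc)\operatorname{tr}(A\Omega_j)$ for all $c$. Thus $x_j$ is in the range of $B$, and $x_j^HB^\dagger x_j\le\operatorname{tr}(A\Omega_j)$.

The vector $f=A^{-1}Y^HB^\dagger x_j\in\mathcal L$ satisfies $\mathrm EYf=x_j$ and $\mathrm Ef^HAf=x_j^HB^\dagger x_j$. We have $S\preceq\tau A$, and $B\succeq\tau I$ by (6). Hence $\mathrm Ef^HSf\le\tau x_j^HB^\dagger x_j\le\|x_j\|^2$. Using (6) again,

$$N(f)+\lambda\mathrm E\|f\|^2=\|x_j\|^2+\mathrm Ef^H(A+mS)f\le\nu_j+\lambda\operatorname{tr}\Omega_j.\tag{8}$$

Consider the pairs that dominate $(N(f),\mathrm E\|f\|^2)$ for some $f\in\mathcal L$ with $\mathrm EYf=x_j$. They form a closed convex subset of the nonnegative quadrant. If $(\nu_j,\operatorname{tr}\Omega_j)$ were outside it, a linear functional with nonnegative coefficients would separate them strictly. A small increase makes both coefficients positive, contradicting (8). ∎

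**Proposition 4:** If a feasible point has value $V$ and $Z\preceq2\delta I$, where $0<\delta\le1$, then with probability at least $2/3$,

$$J(Q/\theta)\le V/\theta^2+\kappa\delta^{1/4}.$$

*Proof:* Applying Cauchy–Schwarz over the $d$ rows gives $\mathrm E|\langle D,\Delta\rangle|^2\le2d\delta\|D\|^2$ for all $D$. Thus $\operatorname{vec}Q$ has covariance at most $\kappa\delta I$. By the Gaussian Poincaré and concentration inequalities [16], every $\kappa$-Lipschitz function $F$ of $Q$ satisfies

$$\operatorname{Var}F\le\kappa\delta,\qquad \Pr(F<\mathrm EF-t)\le e^{-t^2/(\kappa\delta)}.\tag{9}$$

We first show that, for each $\|\Lambda\|\le r$,

$$\mathrm E\,\sigma(Q,\Lambda)\ge\theta\big(2\operatorname{Re}\langle\Lambda,X\rangle-\nu\big)-\kappa\delta^{1/4}.\tag{10}$$

The per-relay case is proved in Appendix A. Under the sum constraint, take the $f_j$ of Proposition 3 and put $B=\sum_j\|f_j\|^2$. Then $\mathrm EB\le1$. Since $B$ is the squared norm of a Gaussian vector, $\operatorname{Var}B\le(\mathrm EB)^2\le1$.

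Put $\gamma=\delta^{1/4}$ and $\ell=(\sigma_{1+\gamma}-\sigma_1)/\gamma\ge0$. The function $b\mapsto\sigma_b$ is concave and nondecreasing, so $\sigma_b\le\sigma_{1+\gamma}+\ell(b-1)$ for all $b\ge0$. Consequently,

$$2\operatorname{Re}\langle\Lambda,X\rangle-\nu\le\mathrm E\sigma_B\le\mathrm E\sigma_{1+\gamma}+\operatorname{Cov}(\ell,B).$$

The covariance is at most $\kappa\sqrt\delta/\gamma$ by (9). Scaling down a maximizer gives $\sigma_{1+\gamma}\le\sqrt{1+\gamma}\,\sigma_1$, and $\mathrm E\sigma_1\le\kappa$ by Proposition 1. This proves (10).

Next, $\operatorname{Var}\|Q\|^2\le\kappa\delta\,\mathrm E\|Q\|^2\le\kappa\delta$. Thus $\|Q\|^2\le\mathrm E\|Q\|^2+\kappa\sqrt\delta$ with probability at least $0.9$. Take an $r\sqrt\delta$-net of $\{\|\Lambda\|\le r\}$ with at most $(3/\sqrt\delta)^{2d^2}$ points. By (9) and a union bound, with probability at least $0.9$ we have $\sigma\ge\mathrm E\sigma-\kappa\delta^{1/4}$ on the net. When both events hold, Proposition 1 extends this bound to the whole ball. Then

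$$\sigma(Q/\theta,\Lambda)=\theta^{-2}\sigma(Q,\theta\Lambda)\ge2\operatorname{Re}\langle\Lambda,X\rangle-\nu/\theta-\kappa\delta^{1/4}$$

for all $\|\Lambda\|\le r$. Substitution in (4) completes the proof. ∎

### D. The Algorithm and Its Guarantee

It remains to obtain a feasible point with small $Z$. Let $L=\lceil1/\delta\rceil$.

**Algorithm 1: Subspace Search.** Start with $U=\{0\}$ at level 1. For each $P$ in a $\delta$-net of $\{P=P\Pi_U:\|P\|\le1\}$, do the following.

1. Set $U_0=U$. For $t=0,\dots,L-1$, solve $\mathcal P(P,U_t)$ to accuracy $\delta$, obtaining $Z_t$. Form $U_{t+1}$ by adding to $U_t$ the eigenvectors of $Z_t$ with eigenvalues above $\delta$.
2. Average the $L$ solutions and sample $Q$ from (5) at the average.
3. Minimize the convex function $J(Q/\theta,\cdot)$ over (2) to accuracy $\delta$. Record this $f$ with its MMSE equalizer.
4. If the level is below $L^2$, repeat the search at the next level with $U=U_L$.

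Return the best recorded design.

**Theorem 5:** Given $\chi_0\ge\max\{1,\chi\}$, Algorithm 1 with a suitable $\delta=1/\operatorname{poly}(d,\chi_0)$ runs in time $\exp(\operatorname{poly}(d,\chi_0))$ times a polynomial in the input size. It returns a feasible design. With probability at least $2/3$, this design satisfies

$$\mathrm{MSE}\le(d+8)\,\mathrm{MSE}^\star$$

under the weighted sum constraint, and

$$\mathrm{MSE}\le\Big(\frac{d+16\ln(14d)+3}{(1-1/(2d))^2}+1\Big)\mathrm{MSE}^\star$$

under per-relay constraints.

*Proof:* Each round adds at most $1/\delta$ dimensions, so every subspace has dimension at most $L^4$. The search has depth $L^2$ and therefore $\exp(\operatorname{poly}(d,1/\delta))$ nodes. Each node takes polynomial time.

Split each $Z_t$ into its spectral parts above $\delta$ and at most $\delta$. The upper parts have operator norm at most 1, and their ranges are mutually orthogonal because $Z_t\Pi_{U_t}=0$. Hence the average in Step 2 satisfies $Z\preceq(\delta+1/L)I\preceq2\delta I$. It is feasible for $\mathcal P(P,U)$, and its value is at most the average of the $L$ values.

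Let $Q^\star$ be globally optimal. By (1), $\|Q^\star\|\le1$. Follow a branch on which $\|P-Q^\star\Pi_U\|\le\delta$ at every level. The quantities $\|Q^\star(\Pi_{U_L}-\Pi_U)\|^2$ along this branch sum to at most 1, so one of them is at most $\delta^2$. At that level, every matrix $P+Q^\star(I-\Pi_{U_t})$ is within $2\delta$ of $Q^\star$. By (4) and Propositions 1 and 2, the averaged point has value

$$V\le(d+2a+3)\,\mathrm{MSE}^\star+\kappa\delta.$$

By Proposition 4, Step 3 then yields $J(Q/\theta,f)\le c_0\mathrm{MSE}^\star+\kappa\delta^{1/4}$ with probability at least $2/3$. Choose $\delta$ so that the last term is at most $1/4$. By Proposition 1, the recorded MSE is at most $c_0\mathrm{MSE}^\star+1/2\le(c_0+1)\mathrm{MSE}^\star$. ∎

## IV. HARDNESS OF THE JOINT DESIGN

We use Smooth Label Cover. An instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $A$ satisfies $e=(v,w)$ if $\pi_{ev}(A(v))=\pi_{ew}(A(w))$.

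The following is known [13], [14, Theorem 2.1]. For all $\zeta,\mu>0$, there are constants $R,R'$ for which it is NP-hard to distinguish fully satisfiable instances (YES) from those in which every labeling satisfies less than a fraction $\zeta$ of the edges (NO). The instances have three further properties:

- Every fiber of every $\pi_{ev}$ has at most $t_0$ elements, where $t_0$ depends only on $\zeta$.
- Two distinct labels at a vertex have the same image on at most a fraction $\mu$ of its edges.
- Any fraction $\beta$ of the vertices spans at least a fraction $\beta^2/2$ of the edges.

**Proposition 6:** Fix $d$ and $0<\epsilon<1/(4d)$. For a suitable $\zeta$, an instance can be converted in polynomial time into coordinate vectors $b_1,\dots,b_d$ and a list of integer vectors $t$. For $t$ uniform on the list, $\mathrm E\,tt^H\preceq C_{d,\epsilon}I$, and:

- In the YES case, some $Q_0$ with $d$ rows has $\|Q_0\|^2\le2d$, $Q_0b_i=e_i$ for all $i$, and $\Pr(Q_0t=0)\ge1-2d\epsilon$.
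- In the NO case, every $Q$ with $d$ rows has $\Pr(\max_i\|Qb_i\|\le\epsilon\|Qt\|)\ge1-2\epsilon$.

*Proof:* See Appendix B. ∎

**Theorem 7:** For every $d\ge2$ and $1\le c<d$, there is a constant $\rho_0$ such that approximating $\mathrm{MSE}^\star$ within the factor $c$ is NP-hard on networks with $\chi\le\rho\le\rho_0$. This holds under either type of constraint, with single-antenna relays and identity covariances.

*Proof:* Use one relay $k=(t,i)$ for each listed $t$ and each $i\le d$, with

$$G_k=t+b_i,\qquad H_k=\sqrt{\gamma d/M}\,e_i^T.$$

Choose $\gamma\in[1/\epsilon,2/\epsilon]$ so that the square root is rational. With $x_k=QG_kF_k$,

$$\mathrm{MSE}=\Big\|I-\sum_kx_kH_k\Big\|^2+\sum_k\|x_k\|^2+\|Q\|^2.$$

In the YES case, let $p=\Pr(Q_0t=0)$, $\lambda=\sqrt{2\gamma/\epsilon}$ and $Q=Q_0/\lambda$. Set $F_k=(\lambda/p)\sqrt{d/(\gamma M)}$ when $Q_0t=0$, and $F_k=0$ otherwise. Then $\sum_kx_kH_k=I$, and

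$$\mathrm{MSE}\le\frac d\gamma\Big(\frac1{1-2d\epsilon}+\epsilon\Big).\tag{11}$$

Each relay uses power at most $C/M$, for an integer $C$ depending only on $d$ and $\epsilon$. We set $P_k=C/M$, or $w_k=1$ and $P_r=C$.

In the NO case, fix any design and put $s_k=|e_i^TQG_k|/\|QG_k\|$, with $0/0=0$. If $\max_i\|Qb_i\|\le\epsilon\|Qt\|$, the triangle inequality gives $\sum_is_{(t,i)}^2\le(1+\epsilon\sqrt d)^2/(1-\epsilon)^2$. For other $t$, this sum is at most $d$. Hence

$$\sum_ks_k^2\le\frac{M\omega}d,\qquad \omega=\frac{(1+\epsilon\sqrt d)^2}{(1-\epsilon)^2}+2d\epsilon.$$

By Cauchy–Schwarz, $y=|\operatorname{tr}\sum_kx_kH_k|$ satisfies $y^2\le\gamma\omega\sum_k\|x_k\|^2$. Therefore

$$\mathrm{MSE}\ge\frac{(d-y)^2}d+\frac{y^2}{\gamma\omega}\ge\frac{d^2}{d+\gamma\omega}.\tag{12}$$

The ratio of (12) to (11) tends to $d$ as $\epsilon\to0$.

Finally, every feasible design has $\sum_k|F_k|^2\le C$. For each unit row vector $q$,

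$$\Big\|q\sum_kG_kF_kH_k\Big\|^2\le\gamma dC\cdot\frac1M\sum_k|qG_k|^2.$$

Proposition 6 bounds the right side by a constant. Since $\sum_kG_kF_kH_k$ has $d$ columns, $\rho$ is bounded as well. ∎

## V. THE SINGLE-STREAM CASE

### A. Exact Thresholds

Let $d=1$, scale $W$ to 1, and write $q$ for the equalizer. Each relay has at most one nonzero $h_j$, and its other $f_j$ may be set to zero. Optimizing the scale of $q$ gives $\mathrm{MSE}=1/(1+\mathrm{SNR})$, where

$$\mathrm{SNR}=\frac{|\sum_jy_j\bar h_j|^2}{\sum_j|y_j|^2+\|q\|^2},\qquad y_j=qC_jf_j.\tag{13}$$

Put $\phi(x)=x/(1+x)$. Under the sum constraint, the attainable $y$ satisfy $\sum_j|y_j|^2/\|qC_j\|^2\le1$. Cauchy–Schwarz then gives the scalar form of [4, Theorem 7]:

$$\max_f\mathrm{SNR}=\sum_j|h_j|^2\phi(\|qC_j\|^2)\qquad(\|q\|=1).\tag{14}$$

Let $\xi$ be exponential with mean 1, and define

$$\alpha=\inf_{x>0}\frac{\mathrm E\,\phi(x\xi)}{\phi(x)}\approx0.8043.$$

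**Theorem 8:** Let $d=1$. Put $c^\star=1/\alpha$ under the weighted sum constraint and $c^\star=4/\pi$ under per-relay constraints. For every $\epsilon>0$, a randomized polynomial-time algorithm attains $\mathrm{MSE}\le(c^\star+\epsilon)\mathrm{MSE}^\star$ with probability at least $2/3$, at any SNR. Approximation within any fixed factor below $c^\star$ is NP-hard.

*Proof:* Under the sum constraint, replace $q^Hq$ in (14) by $Z\succeq0$ with $\operatorname{tr}Z=1$, and maximize the resulting concave function. Sample $q=gZ^{1/2}$, with $g$ a standard Gaussian row vector.

Fix $j$. Put $A=Z^{1/2}C_jC_j^HZ^{1/2}$, $B=A+Z$ and $\tau=\operatorname{tr}B=1+\operatorname{tr}A$. Work in an eigenbasis of $B$, with eigenvalues $\lambda_i$, and put $\xi_i=|g_i|^2$. Averaging over the phases of $g$ and applying Jensen's inequality gives

$$\mathrm E\,\phi\Big(\frac{\|qC_j\|^2}{\|q\|^2}\Big)=\sum_iA_{ii}\,\mathrm E\frac{\xi_i}{\sum_l\lambda_l\xi_l}\ge\sum_iA_{ii}\,\mathrm E\frac\xi{\lambda_i\xi+\tau-\lambda_i}\ge\frac{\alpha\operatorname{tr}A}\tau.$$

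The last step uses the definition of $\alpha$ at $x=\lambda_i/(\tau-\lambda_i)$, and is immediate if $\lambda_i\in\{0,\tau\}$. The right side equals $\alpha\phi(\operatorname{tr}A)$. Thus the expected SNR is at least $\alpha\,\mathrm{SNR}^\star$.

Under per-relay constraints, homogeneity of (13) gives

$$\mathrm{SNR}^\star=\max\Big\{\sum_j(2|h_j|y_j-y_j^2)-\|q\|^2:\ 0\le y_j\le\|qC_j\|\Big\}.$$

Replace $q^Hq$ by $Z\succeq0$, solve the resulting convex problem, and sample $q$ as before. Put $y_j'=y_j\|qC_j\|/(\mathrm E\|qC_j\|^2)^{1/2}$, with $0/0=0$. These values are attainable, and $\mathrm Ey_j'^2=y_j^2$. Since $\|qC_j\|^2$ is a nonnegative combination of exponentials, concavity of the square root gives $\mathrm Ey_j'\ge sy_j$, where $s=\mathrm E\sqrt\xi=\sqrt\pi/2$. The SNR is at least

$$2s\sum_j|h_j|y_j'-s^2\Big(\sum_jy_j'^2+\|q\|^2\Big),$$

whose mean is at least $(\pi/4)\mathrm{SNR}^\star$.

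No sample exceeds $\mathrm{SNR}^\star$. In both cases, the best of $O(1/\epsilon)$ samples therefore reaches $(1/c^\star-\epsilon)\mathrm{SNR}^\star$ with probability at least $2/3$. The MSE guarantee follows after rescaling $\epsilon$. Hardness is proved in Appendix C. ∎

### B. Remarks on Local Optima

The conjecture in [4, Section VII-B] fails without any complexity assumption. Take five single-antenna relays, identity covariances, $H_k=w_k=1$, $P_r=2$, and forward channels

$$(1,\pm1)^T,\qquad(1,\pm\mathrm i)^T,\qquad(1/2,0)^T.$$

For a unit $q$, let $s=|q_1|^2$. The first four gains $|qG_k|^2$ are $1\pm x$ and $1\pm y$, with $x^2+y^2=4s(1-s)$. Since $\phi(1+x)+\phi(1-x)\le1-x^2/4$, (14) is at most $2-s(3/4-s)$. It equals $2$ at $s=0$ and $11/5$ at $s=1$.

Thus the direction $(0,1)$ is a strict local minimizer with MSE $1/3$, whereas $(1,0)$ gives $5/16$. Steepest descent started at $(0,1)$ does not move.

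## VI. IMPLEMENTATION ISSUES AND COMPLEXITY

The single-stream methods need one convex program and $O(1/\epsilon)$ samples. Algorithm 1 is a complexity result rather than a practical method, because of its factor $\exp(\operatorname{poly}(d,\chi_0))$.

Bounded $\chi$ does not require low SNR. Fix channels for which $\sum_kG_kF_kH_k$ can have rank $d$, and multiply all noise covariances by $t\to0$. The power budgets give $\rho=O(1/t)$, while a fixed relaying design with a zero-forcing equalizer gives $\mathrm{MSE}^\star=O(t)$. Hence $\chi$ stays bounded.

## VII. CONCLUSION

We have extended the design of [4] from multiples of a fixed equalizer to all equalizers, with guarantees relative to the global optimum. For $d\ge2$ and bounded $\chi$, the approximation threshold lies between $d$ and $d+8$ under the weighted sum constraint, and between $d$ and $d+O(\log d)$ under per-relay constraints. For one stream, both thresholds are exact at arbitrary SNR. Two questions remain open for $d\ge2$: the exact thresholds, and whether the same factors are attainable in polynomial time without a bound on $\chi$.

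## APPENDIX A: PROOF OF (10) UNDER PER-RELAY CONSTRAINTS

Fix $j$, and put $Y=QC_j$, $c=\Lambda h_j$ and $p=\operatorname{tr}\Omega_j$. Let $f$ maximize $2\operatorname{Re}c^H\mathrm EYf-N(f)$ over $f\in\mathcal L$ with $\mathrm E\|f\|^2\le p$, and call the maximum $v$. By Proposition 3,

$$v\ge\max\{0,\,2\operatorname{Re}c^Hx_j-\nu_j\}.$$

If $p=0$, then $f=0$ and $v=0$, so assume $p>0$. Optimality under rotation and shrinking of $f$ shows that $u=c^H\mathrm EYf$ is real and $u\ge N(f)$. Hence $N(f)\le u\le v$.

Put $\Phi=\mathrm Eff^H$, $S=\mathrm EY^Hcc^HY$, $B=\mathrm EY\Phi Y^H$ and $\gamma^2=\operatorname{tr}(S\Phi)=c^HBc$. If $\gamma>0$, the competitor $f'=\Phi Y^Hc/\gamma\in\mathcal L$ satisfies

$$\mathrm Ef'f'^H=\frac{\Phi S\Phi}{\gamma^2}\preceq\Phi,\qquad c^H\mathrm EYf'=\gamma,\qquad \|\mathrm EYf'\|^2=\frac{\|Bc\|^2}{c^HBc}\le\operatorname{tr}B\le N(f).$$

Thus $N(f')\le2v$, and optimality gives $v\ge2\gamma-2v$. In all cases $\gamma\le3v/2$. Applying (7) to $c^HY$ yields $\mathrm E|c^HYf|^2\le u^2+\gamma^2\le4v^2$.

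A Gaussian scalar $z$ with mean $\mu$ and variance $s$ satisfies, for $ts\le1/2$,

$$\mathrm Ee^{t|z|^2}=\frac{e^{t|\mu|^2/(1-ts)}}{1-ts}\le e^{2t(s+|\mu|^2)}.$$

Diagonalizing the covariance of $f$ gives $\mathrm Ee^{\|f\|^2/(2p)}\le e$. Hence $\Pr(\|f\|^2>ap/2)\le e^{1-a/4}$.

Replace $f$ by zero on this event. Before the replacement, $2\operatorname{Re}c^HYf-\|Yf\|^2$ has mean at least $v$, by (7). By Cauchy–Schwarz, the replacement lowers the mean by at most

$$4v\,e^{1/2-a/8}\le7v\,e^{-a/8}=v/(2d).$$

The mean is therefore at least $\theta v$. The truncated vectors always satisfy (2), because $\sum_{j\in\mathcal G}(a/2)\operatorname{tr}\Omega_j\le1$. Summing over $j$ proves (10), with no error term.

## APPENDIX B: PROOF OF PROPOSITION 6

Choose $\ell$ with $e^{-\epsilon\ell}\le\epsilon$, and take $\zeta<1/(128\ell^2)$. Of the structural properties, only regularity is needed here, so we may duplicate labels to ensure $R\ge1/\epsilon$.

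Consider variables $z_0$ and $z_{v,i}$. The *label forms* are the $z_{v,i}$. The $R'+1$ *edge forms* of $e=(v,w)$ are $z_0-\sum_iz_{v,i}$ and

$$\sum_{\pi_{ev}(i)=b}z_{v,i}-\sum_{\pi_{ew}(i)=b}z_{w,i},\qquad b\in[R'].\tag{15}$$

Put $\eta=1/(5R^2)$. We claim that in the NO case, every complex $z$ with $z_0=1$ has one of two properties:

1. A uniform edge form exceeds $\eta$ in modulus with probability at least $1/(4(R'+1))$.
2. A uniform label form exceeds $\eta$ in modulus with probability at least $\ell/R$.

Suppose both fail, and let $A_v=\{i:|z_{v,i}|>\eta\}$. By Markov's inequality and regularity, at least half of the edges have all their forms bounded by $\eta$ and both lists of size at most $8\ell$. On such an edge, $|\sum_iz_{v,i}|\ge1/2$, so some fiber at $v$ has a sum of modulus at least $1/(2R)$. The corresponding sum at $w$ has modulus at least $1/(4R)$. Each of these fibers contains a coordinate of modulus at least $1/(4R^2)>\eta$. Choosing labels at random from the lists thus satisfies an expected fraction at least $1/(128\ell^2)$ of the edges, a contradiction.

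Take $d$ copies of the variables. In each copy, draw independently $\lceil\epsilon R\rceil$ label forms and $\lceil4(R'+1)\ln(1/\epsilon)\rceil$ edge forms. Add all the drawn forms, with independent uniform coefficients in $\{1,\dots,\lceil1/\epsilon\rceil\}$. Multiply the sum by a fixed integer $\lambda\ge2\sqrt d/(\eta\epsilon)$.

Represent each copy by the coordinates $(z_0,z_{v,i}/\lceil\sqrt{|\mathcal V|}\rceil)$ of a row vector $q$. The resulting form is $qt$ for an integer vector $t$. Let $b_i$ select $z_0$ in copy $i$. There are polynomially many equally likely outcomes. Each involves a bounded number of the variables $z$ with bounded coefficients, so regularity gives $\mathrm E|qt|^2\le C_{d,\epsilon}\|q\|^2$.

In the YES case, let row $i$ of $Q_0$ be supported on copy $i$, with $z_0=1$ and $z_{v,\cdot}$ the indicator of the label of $v$ in a satisfying labeling. Each row has squared norm at most 2. All edge forms vanish, and some drawn label form is nonzero with probability at most $d\lceil\epsilon R\rceil/R\le2d\epsilon$.

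In the NO case, select an entry $z_0$ of largest modulus among $Qb_1,\dots,Qb_d$. Then $|z_0|\ge\max_i\|Qb_i\|/\sqrt d$, and we may assume $z_0\ne0$. Apply the claim to its row $q$ and its copy. Except with probability $\epsilon$, some drawn form exceeds $\eta|z_0|$ in modulus. Given all other choices, at most one value of its coefficient makes $|qt|<\lambda\eta|z_0|/2$. Hence $\|Qt\|\ge\max_i\|Qb_i\|/\epsilon$ with probability at least $1-2\epsilon$.

## APPENDIX C: PROOF OF HARDNESS IN THEOREM 8

The construction and the decoding argument are those of [14]. For a row vector $z=(z_{v,i})$, put $|z|^2=\mathrm E_v\|z_v\|^2$. Let $\Pi$ be the orthogonal projector onto the subspace where all the forms (15) vanish. It is rational and computable in polynomial time. For $k=(v,\omega)$ with $\omega\in\{\pm1,\pm\mathrm i\}^R$, define $G_k$ by

$$zG_k=\sum_i\omega_i(z\Pi)_{v,i}.$$

In the YES case, the indicator of a satisfying labeling has $|z|=1$ and $|zG_k|=1$ for all $k$. Let $\Psi(u)$ be $\sqrt u$ or $\phi(xu)$, with $x$ fixed. We show that, for any $\epsilon>0$ and suitable $\zeta,\mu$, the NO case gives

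$$\mathrm E_k\Psi(|zG_k|^2)\le\mathrm E\Psi(\xi)+\epsilon\qquad\text{whenever }|z|=1.\tag{16}$$

Put $y=z\Pi$ and fix a large $K_1$. The function $w\mapsto\Psi(|w|^2)$ is Lipschitz and vanishes at zero. By Lindeberg's central limit theorem, there is $\beta\le K_1^{-2}$, independent of $R$, such that $\|y_v\|\le K_1$ and $\|y_v\|_\infty<\beta$ imply

$$\mathrm E_\omega\Psi\Big(\Big|\sum_i\omega_iy_{v,i}\Big|^2\Big)\le\mathrm E\Psi(\|y_v\|^2\xi)+\epsilon/2.\tag{17}$$

Suppose that a fraction at least $\beta$ of the vertices have $\|y_v\|\le K_1$ and $\|y_v\|_\infty\ge\beta$. They span a fraction at least $\beta^2/2$ of the edges. At each of them, at most $16t_0^2/\beta^4$ coordinates have modulus at least $\beta/(4t_0)$. For small enough $\mu$, both projections are injective on these coordinates for spanned edges making up a fraction at least $\beta^2/4$ of $\mathcal E$.

On such an edge $(v,w)$, the fiber containing the largest coordinate of $y_v$ has a sum of modulus at least $3\beta/4$. By (15), the corresponding fiber at $w$ contains a coordinate of modulus at least $\beta/2$. Label each of these vertices at random among its at most $4/\beta^4$ coordinates of modulus at least $\beta/2$. This satisfies an expected fraction at least $\beta^{10}/64$ of the edges, which is impossible for $\zeta<\beta^{10}/64$.

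Thus (17) applies to all but a fraction $2/K_1^2$ of the vertices. The others contribute $O(1/K_1)$, by Cauchy–Schwarz. The function $s\mapsto\mathrm E\Psi(s\xi)$ is concave and increasing, and $|y|\le1$. Jensen's inequality now proves (16).

Take $R_s=R_k=H_k=1$ and $R_n=I/|\mathcal V|$, so that the equalizer $z$ has destination noise power $|z|^2$. Replicate all relays to make $M$ as large as needed.

Under the sum constraint, take $w_k=1$ and $P_r=2x$, where the rational number $x$ nearly attains the infimum defining $\alpha$. By (14) and (16), $\mathrm{SNR}^\star$ is at least $M\phi(x)$ in the YES case and at most $M(\mathrm E\phi(x\xi)+\epsilon)$ in the NO case.

Under per-relay constraints, take $P_k=2\epsilon^2/M$ with $\epsilon$ rational. By (13) and (16), the two bounds are $\epsilon^2M/(1+\epsilon^2)$ and $\epsilon^2M(\sqrt\pi/2+\epsilon)^2$.

Since $\mathrm{MSE}^\star=1/(1+\mathrm{SNR}^\star)$, the resulting gaps approach $1/\alpha$ and $4/\pi$, respectively.
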